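# WHEN SMOOTHING TRAPS SAMC: THEORY AND APPLICATIONS TO MODEL SELECTION AND METADYNAMICS

Claude

*Autonomous unpublished manuscript*

Liang [*Ann. Statist.* **37** (2009) 2626–2654] proposed to accelerate stochastic approximation Monte Carlo (SAMC) by spreading the penalty for each visit over neighboring subregions. He proved convergence when the smoothing is eventually switched off. Metadynamics leaves it on, and mean-field analysis suggests that this is safe for a positive definite kernel. We show that it is not. For every symmetric, single-peaked kernel of bounded support that smooths at all, there is a rapidly mixing Metropolis chain on which the weights diverge. There is also a birth–death model selection problem that the smoothed algorithm needs exponential time to explore, however the gain factors are tuned, while unsmoothed SAMC needs polynomial time. Finally, well-tempered metadynamics with periodic Gaussian hills need not converge. With $d\ge2$ collective variables, it can confine an ergodic sampler to one pocket forever as soon as the bias factor exceeds $(1-e^{-d/8})^{-1}$, which is about $4.52$ for $d=2$.

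*AMS subject classifications.* 60J22, 65C05.

*Key words and phrases.* Markov chain Monte Carlo, metadynamics, model selection, smoothing, stochastic approximation Monte Carlo.

**1. Introduction.** Flat-histogram samplers leave local modes by penalizing the regions they have already visited. Let $\psi$ be an unnormalized target on $\mathcal X$, let $E_1,\dots,E_m$ be a partition with weights $\omega_i=\int_{E_i}\psi$, and let $J(x)$ be the index of the subregion containing $x$. The Wang–Landau algorithm [Wang and Landau (2001)] and SAMC [Liang, Liu and Carroll (2007)] run a Metropolis–Hastings (MH) chain for

$$f_\theta(x)\propto\psi(x)e^{-\theta_{J(x)}}$$

and raise $\theta_i$ at each visit to $E_i$. For the uniform desired distribution $\boldsymbol\pi$, the intended limit is $\theta_i=\log\omega_i+\mathrm{Const}$.

Liang (2009) proposed smoothing-SAMC (SSAMC), in which a kernel shares each penalty among neighboring subregions. His convergence theorem uses a kernel of bounded support and a bandwidth tending to zero, so the smoothing stops after finitely many iterations. In his change-point example it has stopped by iteration 45 of $10^5$. The theorem leaves open what smoothing does while it is active, and whether it may be left on. The same questions arise in molecular simulation, where the smoothing is usually permanent. Examples are metadynamics [Laio and Parrinello (2002)] and its well-tempered version [Barducci, Bussi and Parrinello (2008)].

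The usual answer comes from the mean-field equation. If $S$ is the smoothing matrix and $p_i(\theta)=f_\theta(E_i)$, this equation is

$$\dot\theta=S(\mathbf p(\theta)-\boldsymbol\pi)=-S\nabla F(\theta),\qquad F(\theta)=\log\sum_i\omega_ie^{-\theta_i}+\boldsymbol\pi\cdot\theta. \tag{1}$$

The function $F$ is convex [see Dai and Liu (2020)]. If $S$ is stochastic, symmetric and positive definite, every solution of (1) converges to the correct weights. Dama, Parrinello and Voth (2014) used a mean-field reduction to argue that well-tempered metadynamics converges. Badanin and Rogacheva (2026a, 2026b) proved that the reduced equation does converge for a periodic variable, and that boundary effects spoil it on an interval.

Less is known about the random algorithms. Fort et al. (2015, 2018) proved convergence for unsmoothed updates and proposals bounded below. Benaïm and Gauthier (2017) and Jourdain, Lelièvre and Zitt (2021) treated metadynamics when the collective variable is itself Markovian. The latter paper also exhibits a bias when it is not. Erschler, Tóth and Werner (2012a) proved trapping for walks with partly attractive interactions, and Erschler, Tóth and Werner (2012b) described how repulsion can build temporary traps. Grassberger (2017) simulated self-repelling lattice walks that pass part of each penalty to neighboring sites. He observed self-trapping above a threshold, which is the point at which his kernel ceases to be positive definite.

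In this paper, we show that the mean-field prediction can fail for every kernel, including positive definite kernels that smooth arbitrarily little. Without smoothing, the chain can raise a barrier only by standing on it. With smoothing, it can raise a barrier from below, and the barriers so created can grow fast enough to invalidate (1). We derive three consequences: divergence of the weights, exponentially slow exploration, and permanent trapping of well-tempered metadynamics.

Section 2 defines the algorithm and describes its divergence. Section 3 gives the model selection example, and Section 4 treats well-tempered metadynamics. Section 5 is a short discussion. Formal statements and all proofs are in the Appendix.

**2. SAMC with persistent smoothing.** By a *kernel* we mean numbers

$$w_0>w_1\ge\dots\ge w_r>0,\qquad r\ge1,\qquad w_0+2\sum_{l=1}^rw_l=1,$$

with $w_l=0$ for $l>r$. Let $S$ be any stochastic $m\times m$ matrix with $S_{ij}=w_{|i-j|}$ for $r<i\le m-r$. The boundary rows are arbitrary, so Nadaraya–Watson, reflected and periodic smoothing are all included. The $s$th sample $x_s$ is given a *mass* $g_s\in(0,1/\kappa]$, which may be any function of $x_0,\dots,x_s$. Iteration $t=0,1,\dots$ has two steps.

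PERSISTENTLY SMOOTHED SAMC.

(a) (*Sampling*) Generate $x_{\kappa t+1},\dots,x_{\kappa t+\kappa}$ by MH steps with invariant distribution $f_{\theta_t}$.

(b) (*Smoothing and updating*) With $\mathbf e_j$ the $j$th unit vector, set

$$\theta_{t+1}=\theta_t+\sum_{s=\kappa t+1}^{\kappa t+\kappa}g_s\,(S\mathbf e_{J(x_s)}-\boldsymbol\pi).$$

Adding a constant vector to $\theta_t$, as Liang does to keep it in a compact set, has no effect on the chain and is omitted. Put

$$y_j(s)=\sum_{i=1}^sg_i\,I(J(x_i)=j),\qquad \Gamma_s=\sum_{i=1}^sg_i,\qquad U(s)=\theta_0+Sy(s).$$

SSAMC with a fixed bandwidth has $g_s=\gamma_{t+1}/\kappa$, and Liang's gain factors are $\gamma_t=T_0/\max\{T_0,t\}$. Metadynamics on a grid has constant masses. Its well-tempered version has $\kappa=1$ and $g_s=\gamma\exp\{-U_{J(x_s)}(s-1)/\alpha\}$.

All our proposals are symmetric, and the mass of an unfinished iteration is at most 1. Hence the probability of accepting $x\to x'$ at step $s+1$ is within a factor $e$ of

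$$\min\Big\{1,\frac{\psi(x')}{\psi(x)}\,e^{U_{J(x)}(s)-U_{J(x')}(s)}\Big\}, \tag{2}$$

and equals (2) when $\kappa=1$.

Our first result (Theorem A.1) applies to every kernel and every sufficiently large $m$. It provides a uniform target, subregions of equal weight, and an MH chain with relaxation time $O(m^2)$, such that

$$\operatorname{osc}(\theta_t):=\max_i\theta_{ti}-\min_i\theta_{ti}\longrightarrow\infty \tag{3}$$

with positive probability. This happens even when $\theta_0$ is the correct answer. It holds for Liang's gain factors when $T_0$ is large, and for the well-tempered rule when $\alpha$ is large. For constant masses, however small, (3) holds almost surely.

The mechanism is simplest when $w_0+w_2<2w_1$, as for Liang's truncated Gaussian kernel with a bandwidth of at least one subregion. A chain alternating between $E_{i-1}$ and $E_{i+1}$ then raises $\theta_i$ faster than $\theta_{i\pm1}$. If its only exit leads through $E_i$, it closes that exit. Lighter kernels require a moving trap, in which each barrier is used to build a higher one.

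**3. A model selection example.** Regard $k=1,\dots,m$ as a model index, and let $E_k=\{a_k,c_k,b_{k+1}\}$. Arrange the $3m$ states on the path

$$a_1,c_1,\ a_2,b_2,c_2,\ a_3,b_3,c_3,\ \dots,\ a_m,b_m,c_m,\ b_{m+1}.$$

The model indices along it are $1,1,\ 2,1,2,\ 3,2,3,\dots$. Each neighbor is proposed with probability $1/2$, and proposals beyond the ends are rejected. Thus every move is a birth, a death or a move within a model. Let $\psi(x)=e^{\beta J(x)}$, so that $\log\omega_k$ is linear in $k$. With the exact weights, the MH chain is simple random walk on the path. Start from $x_0=a_1$ and $\theta_0=0$, and let $\tau$ be the first step at which model $m$ is visited.

Put $d_l=w_{l-1}-w_l$, and let $\lambda$ be the positive root of

$$\sum_{l=1}^{r+1}d_l\lambda^{-l}=d_1. \tag{4}$$

Since $\sum_l d_l=w_0>d_1$, we have $\lambda>1$. For $\beta=4m\log\lambda+2$, Theorem A.2 gives

$$P(\tau\le\lambda^{m-3r-2})\le\lambda^{-m}\qquad\text{for every choice of the masses.}$$

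On the same problem, unsmoothed SAMC with a suitable gain factor has $E\tau=O(m^6)$. Even for $\beta=0$, where plain MH needs $O(m^2)$ steps, smoothing with constant masses makes $E\tau$ at least of order $\lambda^m$.

To pass from $a_k$ to $b_k$, the chain must first fill model $k$ to the level of model $k-1$. In doing so it raises model $k-1$ as well, so the mass required grows geometrically with $k$. We note three consequences.

- *Light kernels.* For $r=1$ we have $\lambda\ge1+w_1$. With $\beta=m$, exploration takes superpolynomial time whenever $mw_1/\log m\to\infty$. It can be done in polynomial time when the off-diagonal entries of $S$ are at most $1/(8m)$. The tolerable amount of smoothing is thus of order $1/m$, up to a logarithm.
- *Wide kernels.* For Epanechnikov weights, $d_l/d_1=2l-1$ for $l\le r$, and $\lambda\to3$ as the bandwidth grows.
- *Shrinking bandwidths.* For Liang's truncated Gaussian kernel with bandwidth $\gamma_t^b$, measured in subregions, the lower bound holds with $\lambda=1.01$ for as long as any smoothing takes place (Remark A.1).

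**4. Well-tempered metadynamics.** Let $\mathcal X$ now be continuous, and let $\xi:\mathcal X\to\mathcal Z=(\mathbb R/\Lambda\mathbb Z)^d$ be a collective variable. The chain makes Metropolis steps for the density proportional to $\psi e^{-V\circ\xi}$. Proposals are uniform on a ball of radius $\rho$ and are rejected outside $\mathcal X$. Initially $V=0$. After every $\kappa$th step a hill is added at the current value $z=\xi(x)$:

$$V\leftarrow V+g\,K(\cdot,z),\qquad g=\gamma e^{-V(z)/\alpha}. \tag{5}$$

The number $1+\alpha$ is the *bias factor*. We take $K$ to be the periodization of $K_0(z,z')=e^{-|z-z'|^2/2}$. It is positive definite and has constant integral, as Dama, Parrinello and Voth (2014) require.

Let $R=\sqrt{d/2}$, and let $B_u$ be the closed ball of radius $u$ about $0$. We consider two systems, each with a pocket $\Omega$.

(E1) Let $\mathcal X\subset\mathcal Z\times\mathbb R$ be the union of $\Omega=B_R\times[0,1]$, a neck $B_b\times(1,2)$ and a body $\mathcal Z\times[2,3]$. Let $\xi$ be the projection on $\mathcal Z$. Put $\psi=1$ on the pocket and the neck, and $\psi=3-I(z\in B_R)-I(z\in B_b)$ on the body. The law of $\xi$ is uniform, so $V=0$ is already the correct bias.

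(E2) Let $\mathcal X=(\mathbb R/3\mathbb Z)^d$, let $\psi$ be smooth and positive, and let $\Omega=B_1$. Let $\xi$ be any smooth map with $\xi(x)=R\sin(\pi|x|)\,x/|x|$ on $\Omega$. This system has no walls.

In both systems the sampler is uniformly ergodic for each fixed bounded $V$. Nevertheless, suppose that $d\ge2$ and

$$1+\alpha>\frac1{1-e^{-d/8}}. \tag{6}$$

Theorem A.3 shows that, for small $b$ and $\rho$ and large $\Lambda$, the chain has positive probability of never leaving $\Omega$. The bias then diverges, even up to additive constants. A bias factor of 5 suffices for $d=2$, and any bias factor above 1 suffices for large $d$. Neither a smaller hill height nor a longer stride removes the trap.

The hills accumulate on the sphere $|z|=R$, but their sum is highest at its center, where the exit lies. The barrier grows like a multiple of the logarithm of time. Under (6) this multiple exceeds one, and the escape probabilities are summable.

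**5. Discussion.** These results show that the vanishing bandwidth in Liang's theorem cannot simply be dropped. They also show that a positive definite kernel, an ergodic sampler and a convergent mean-field equation do not together imply convergence of well-tempered metadynamics. A convergence theorem needs a further hypothesis, for example on the tuning parameters or on how the sampler moves relative to $\xi$.

The examples are worst cases, and the trapping probabilities that we obtain may be small. They do not rule out gains from smoothing in particular problems. The example of Section 3 has disconnected subregions, as Liang's mixture example does. Mixing within subregions is not a general protection, however, since in Theorem A.1(b) every subregion is a single point. Theorem A.3 allows arbitrarily small Metropolis steps, but we do not prove it for diffusions, and we do not claim that (6) is optimal.

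## APPENDIX: THEORETICAL RESULTS ON PERSISTENT SMOOTHING

Section A.1 states the three theorems, and Sections A.2 and A.3 prove the first two. Section A.4 states a general trapping theorem, which is proved in Section A.5. Section A.6 deduces the third theorem from it.

**A.1. The main theorems.** On a graph of maximum degree 3, the *simple sampler* has $\psi\equiv1$, proposes each neighbor with probability $1/4$, and otherwise stays put. If the graph is connected and has $O(m)$ vertices, its relaxation time at $\theta=0$ is $O(m^2)$, by Cheeger's inequality.

THEOREM A.1. *For every kernel $w$ there are constants $m_0$ and $T^*$ such that the following holds for all $m\ge m_0$.*

(a) *There is a connected graph of maximum degree 3, partitioned into $m$ subregions of six points each, whose simple sampler has the following property. Suppose that for some constant $C_0$, along every path,*

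$$\Gamma_s\ge T^*\log s-C_0,\qquad s\ge1. \tag{7}$$

*Then for all $x_0$ and $\theta_0$, with positive probability, the chain is eventually confined to at most $3m_0$ points and $\liminf_t\operatorname{osc}(\theta_t)/\Gamma_{\kappa t}>0$. If the masses are constant, (3) holds almost surely.*

(b) *If $w_0+w_2<2w_1$, the same holds for a graph whose subregions are single points.*

Condition (7) holds for constant masses, and for Liang's gain factors with $T_0\ge T^*$. It holds for the well-tempered rule with $\alpha\ge T^*$, because $e^{\Gamma_s/\alpha}$ then increases by at least a fixed amount at each step.

THEOREM A.2. *Consider the example of Section 3 with $m\ge3r+2$.*

(a) *If $\beta\ge2$, then $P(\tau\le N)\le Ne^{1-\beta/2}$ for all masses and all $N\le\lambda^{m-3r-2}$.*

(b) *If $\beta=0$ and $g_s\equiv g$, then $P(\tau>\lambda^m)\ge p$, where $p>0$ depends only on $w$ and $g$.*

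(c) *Let $\beta\ge0$, $\kappa=1$ and $g_s\equiv1/(18m^3)$. Replace $S$ by any stochastic matrix with off-diagonal entries at most $1/(8m)$, such as the identity. Then $E\tau\le72m^3(\beta m^2+1)$.*

THEOREM A.3. *Let $d\ge2$ and assume (6). There is $\rho_0>0$ such that the following holds in* (E1) *and* (E2) *for all $b,\rho\in(0,\rho_0]$ and all $\Lambda\ge\Lambda_0(d,\alpha,\rho)$. For every $\gamma>0$, $\kappa\ge1$ and $x_0\in\Omega$, with positive probability, $x_s\in\Omega$ for all $s$ and*

$$V_s(0)-V_s(z)\to\infty\qquad\text{whenever }|z|=R.$$

**A.2. Proof of Theorem A.1.** We begin with (a). Put

$$\varepsilon=\frac{w_r}{w_0},\quad \lambda_0=1+\varepsilon-\varepsilon^2,\quad \varrho=\frac{1+\lambda_0}2,\quad \mu=\frac{\varepsilon^2(1-\varepsilon)}2,\quad C_1=\frac5{\varrho-1}.$$

Let $\eta>0$ be sufficiently small in terms of $\varepsilon$. Choose $n_0\ge3$ with $C_1\varrho^{3-n_0}\le\eta$, and set $m_0=(5n_0+3)r$ and $T^*=2(C_1+5)/(w_0\eta)$.

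*The graph.* For $1\le n\le n_0$, *module* $n$ consists of the subregions $(5n-4+i)r$, $i=1,\dots,4$. We call them its cells $1,\dots,4$. The modules are ordered cyclically, and $1^-,4^-$ denote cells of the preceding module. Call $u_j=U_j/w_0$ the *level* of cell $j$. Mass $g$ placed in a cell raises its level by $g$, and raises the adjacent cells of the same module by $\varepsilon g$. It affects no other cell of any module.

Form a cycle with twelve vertices per module, lying successively in the cells

$$1,1^-,1,\qquad 2,1^-,2,\qquad 3,1,3,\qquad 4,2,4.$$

Denote the $i$th triple by $v_i,v_i',v_i''$, and call $v_i'$ its *gate*. No subregion occurs more than five times on the cycle. Add points to bring every subregion to six, and arrange the new points in a path. Let this path begin with the new point of cell 1 of module 1, and join that point to $v_2$ of module 1. Then every neighbor of $v_i$ other than its gate lies in cell $i-1$, or in $4^-$ when $i=1$. We call this the *rear cell*.

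A *round* is a passage through the twelve vertices of one module. Its *phase* $i$ starts on entering $v_i$ and ends just before the next triple is entered. At the start of a round let $L=u_{1^-}$ and $B=\eta L$. We shall maintain the following conditions.

(I1) $u_{4^-}\ge(1+\mu)L$ and $\Gamma\le C_1L$.

(I2) For $0\le j\le n_0-2$, the module $j$ places ahead of the current one has mass at most $C_1L\varrho^{j+2-n_0}$.

These conditions can be reached with positive probability. Let the chain walk to $v_1$ of module $n_0$ and stay until it has placed mass $M$ there. Let it then walk to $v_4$ of that module, place mass $2M$, and walk on to module 1. The vector $\theta_0$ and the masses placed in transit are bounded independently of $M$. For large $M$, (I1) and (I2) hold, $B\ge1$, and these bounded terms contribute at most $B$ to any level. By (I2), the current and next modules then start a round with levels $O(B)$. All implied constants in $O(B)$ are absolute.

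*An ideal round.* Suppose that the current module starts at level zero, and that phase $i$ fills cell $i$ exactly to the level of its gate. In units of $L$, the masses and the resulting levels are as follows.

| Phase | Mass | $u_1$ | $u_2$ | $u_3$ | $u_4$ |
|---|---|---|---|---|---|
| 1 | $1$ | $1$ | $\varepsilon$ | $0$ | $0$ |
| 2 | $1-\varepsilon$ | $\lambda_0$ | $1$ | $\varepsilon-\varepsilon^2$ | $0$ |
| 3 | $1$ | $\lambda_0$ | $1+\varepsilon$ | $\lambda_0$ | $\varepsilon$ |
| 4 | $1$ | $\lambda_0$ | $1+\varepsilon$ | $\lambda_0+\varepsilon$ | $1+\varepsilon$ |

Throughout phase $i$, the rear cell is at least $\mu L$ above cell $i$. At the end of the phase, the next cell to be filled is at least $\mu L$ below cell $i$.

*An actual round.* In phase $i$, let $D$ be the level of cell $i$ minus that of the gate's cell. These two cells do not affect each other. Call a time $s$ *open* if, after the mass of $x_s$ is placed, the occupied cell is at least as high as the other one. At an open time $|D|$ increases by at most 1. At any other time it decreases by exactly $g_s$. Say that the phase *fails* if either

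(i) the chain accepts a move to a cell more than $B$ above the one it occupies, or

(ii) there are more than $B$ open times.

Consider the phase up to its first failure, while the chain remains in the triple. Before the gate is visited, all mass goes to cell $i$, and $D\le B$ by (ii). The first move to the gate requires $D\ge-B$, by (i). From then on, open times carry mass at most $B$. The other times carry mass at most $2B$, since that bounds the total decrease of $|D|$.

By induction over the four phases, the levels of cells $1,\dots,4$ and $1^-$ stay within $O(B)$ of ideal values. Once the gate has been visited, they are within $O(B)$ of the ideal final values of the phase. For small $\eta$, a move to the rear cell is therefore a failure of type (i), and the move from $v_i''$ to the next triple is downhill. The round carries mass at most $5L$, so by (7) it ends or fails in finite time.

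If it ends without failure, the new value of $L$ is $\lambda_0L+O(B)\ge\varrho L$. Also $u_4/u_1=1+\varepsilon^2/\lambda_0+O(\eta)\ge1+\mu$, and $\Gamma\le(C_1+5)L=C_1\varrho L$. This gives (I1) for the next round. Only the current and preceding modules have received mass, and the latter is now $n_0-2$ places ahead. Thus (I2) holds as well.

*The probability of failure.* By (7), the round ends or fails by step $\exp\{((C_1+5)L+C_0)/T^*\}+1$. By (2), each step causes (i) with probability at most $e^{1-w_0B}$. So (i) has probability $O(e^{-w_0\eta L/2})$.

For (ii), note that from an open time at $v_i$ the chain moves to the gate with probability at least $1/(4e)$. From the gate, the two exits are always equally likely, and at an open time each has probability at least $1/(4e)$. From $v_i''$, the phase ends with probability at least $1/(4e)$. Hence each open time is followed by at most two more, before the phase ends or fails, with conditional probability at least $(4e)^{-3}$. So (ii) has probability at most $(1-(4e)^{-3})^{\lfloor B/3\rfloor}$ in each phase.

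Since $L$ grows geometrically, the failure probabilities of all rounds sum to less than $1/2$ when $M$ is large. If no round fails, the chain stays on the cycle, which has $12n_0\le3m_0$ points. Then $U_{m-r}$ stays bounded, while one of the $4n_0$ cells has mass at least $\Gamma_s/(4n_0)-O(1)$. Thus $\liminf\operatorname{osc}(\theta_t)/\Gamma_{\kappa t}\ge w_0/(4n_0)$.

For constant masses, $(x_{\kappa t},\theta_t)$ is a homogeneous Markov chain. Our lower bound for the probability of (3) is uniform over starting states with $\operatorname{osc}(\theta_0)\le A$. By Lévy's zero–one law, (3) holds almost surely on the event that $\operatorname{osc}(\theta_t)\le A$ infinitely often. That event is therefore null for every $A$, which proves (3) almost surely.

For (b), let $E_j=\{j\}$ and $i=r+2$. In the path $1,2,\dots,m$, replace the four edges between $i-2$ and $i+2$ by

$$\{i-2,i\},\quad\{i,i+2\},\quad\{i,i+1\},\quad\{i+1,i-1\}.$$

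Put $c=w_1-(w_0+w_2)/2>0$, $D=U_{i+1}-U_{i-1}$ and $B_s=30\log s$. Enlarge $T^*$ to at least $90/c$. With positive probability the chain walks to $i+1$ and then chooses the lower of $i\pm1$ at each step up to a large time $s_0$. Then $|D(s_0)|\le1$.

At a later step $s$, two events have probability $O(s^{-2})$, by (2). One is an accepted move that climbs more than $B_s$ in $U$. The other is the completion of a stay of more than $B_s$ steps after $s_0$ at the higher of $i\pm1$. For large $s_0$, neither ever occurs with probability at least $1/2$.

While the chain is on $\{i-1,i+1\}$, $|D|$ can grow only at the higher point. A stay there begins with $|D|\le B_s+1$, so $|D(s)|\le2B_s+2$. Hence

$$U_i(s)-U_{i+1}(s)=c\Gamma_s-D(s)/2+O(1)\ge\tfrac23c\Gamma_s-O(1)>B_{s+1},$$

where the $O(1)$ terms do not depend on $s_0$. The chain therefore never leaves the pair, and $\operatorname{osc}(\theta_t)$ grows as claimed. The argument for constant masses is unchanged. □

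**A.3. Proof of Theorem A.2.** Define $z_0=1$, $z_n=0$ for $n<0$, and $d_1z_n=\sum_ld_lz_{n-l}$ for $n\ge1$. This sequence is nondecreasing, so induction and (4) give

$$\lambda^{n-r}\le z_n\le\lambda^n,\qquad n\ge0. \tag{8}$$

Let $k_0=r+2$. For $k_0\le k\le m-r$, let $\sigma_k+1$ be the time of the first visit to $b_k$, and put $Y_k=y_k(\sigma_k)$. If $\tau<\infty$, these times are finite and $Y_{m-r}\le\sigma_{m-r}<\tau$. Put $Y_j=0$ for $j<k_0$, and $A_k=\sum_ld_lY_{k-l}$.

Suppose that $x_s=a_k$ and $s\le\sigma_k$. No model above $k$ has been visited, so

$$U_k(s)-U_{k-1}(s)=d_1y_k(s)-\sum_{l=1}^{r+1}d_ly_{k-l}(s)\le d_1y_k(s)-A_k.$$

By (2), the next step goes to $b_k$ with probability at most

$$\exp\{1-\beta+d_1y_k(s)-A_k\}. \tag{9}$$

(a) Outside an event of probability at most $Ne^{1-\beta/2}$, every such first visit within $N$ steps has $d_1Y_k\ge A_k+\beta/2\ge A_k+1$. If also $\tau\le N$, induction gives $Y_k\ge z_{k-k_0}$. Then (8) yields $\tau>Y_{m-r}\ge\lambda^{m-3r-2}\ge N$, a contradiction.

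(b) Fix a large $M$. With probability bounded below independently of $m$, the chain walks straight to $c_{k_0-1}$ and then alternates between $c_{k_0-1}$ and $a_{k_0}$ until $y_{k_0-1}\ge M$. From then on, (9) holds with $Y_{k_0-1}$ redefined as $M$.

The values of $y_k$ at distinct visits to $a_k$ differ by at least $g$. Summing (9) over these visits shows that

$$P(\sigma_k<\infty,\ d_1Y_k<A_k-u)\le\frac{e^{1-u}}{1-e^{-d_1g}},$$

conditionally on the initial excursion. Take $u=B+k-k_0$ with $B$ large. With conditional probability at least $1/2$, none of these events occurs. In that case either $\tau=\infty$, or

$$Y_k\ge Mz_{k-k_0+1}-\sum_{j=0}^{k-k_0}\frac{B+j}{d_1}z_{k-k_0-j}\ge\lambda^{k-k_0}\Big(M\lambda^{1-r}-\sum_{j\ge0}\frac{B+j}{d_1\lambda^j}\Big).$$

Choose $M$ so that the last bracket is at least $\lambda^{k_0+r}$. Then $\tau>Y_{m-r}\ge\lambda^m$.

(c) Write $g=1/(18m^3)$ and $\tau'=\min\{\tau,N\}$. Put

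$$u_k(s)=U_k(s)-\beta k,\qquad M_s=\max_ku_k(s),\qquad \phi_s(x)=e^{u_{J(x)}(s)-M_s},$$

and $n(x)=E\sum_{s<\tau'}\phi_s(x)I(x_s=x)$.

Let $x'$ be the right neighbor of $x$. Let $\chi_s$ indicate that $x_s$ lies to the right of $x$, and put $R_s=\max\{\phi_s(x),\phi_s(x')\}$. Then $R_s\le1$ and $|R_{s+1}-R_s|\le g$. By (2),

$$E[R_s(\chi_{s+1}-\chi_s)\mid x_0,\dots,x_s]=\tfrac12\big[\phi_s(x)I(x_s=x)-\phi_s(x')I(x_s=x')\big].$$

Summation by parts gives $n(x)-n(x')\le2(1+gE\tau')$. Since $n$ vanishes from $a_m$ onward, $\sum_xn(x)\le9m^2(1+gE\tau')$.

If $J(x_s)$ attains the maximum $M_s$, then $\phi_s(x_s)=1$. Otherwise the maximum has risen by at most $g/(8m)$ at step $s$. In both cases $M_s-M_{s-1}\le g\phi_s(x_s)+g/(8m)$. The diagonal entries of $S$ are at least $7/8$, and $M_0\le0$. Therefore

$$\tfrac78gE\tau'\le E\sum_kU_k(\tau')\le\beta m^2+mEM_{\tau'}\le\beta m^2+gm+9gm^3(1+gE\tau')+\tfrac18gE\tau'.$$

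As $9gm^3=1/2$, this gives $gE\tau'/4\le\beta m^2+1$. Let $N\to\infty$. □

REMARK A.1. Suppose that the kernel varies over the first $N$ steps, with radius at most $r$ and with $d_2\ge ad_1$ for a fixed $a>0$. Define $\tilde y_j$ by weighting each mass with the value of $d_1$ used for it. Before the first visit to $b_k$, we have $U_k-U_{k-1}\le\tilde y_k-\tilde y_{k-1}-a\tilde y_{k-2}$. The proof of (a) then applies with $\lambda^2=\lambda+a$. For a Gaussian kernel truncated at three bandwidths, $w_1>0$ implies $d_2/d_1\ge w_1/w_0>e^{-9/2}$, which gives $\lambda>1.01$.

**A.4. A general trapping theorem.** Consider the algorithm (5) with any measurable hill function $0\le K\le2$. Let $\Omega\subset\mathcal X$ be a compact convex set of full dimension $n$. Assume that $\Omega$ and $\mathcal D=\xi(\Omega)$ lie in Euclidean charts, that $\xi$ is Lipschitz on $\Omega$, and that $\psi$ is bounded away from $0$ and $\infty$ there. Define the *exit zone*

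$$\Omega_0=\{x\in\Omega:\operatorname{dist}(x,\mathcal X\setminus\Omega)\le\rho\}.$$

Write $K_0\nu=\int K_0(\cdot,z)\,\nu(dz)$. We use three conditions.

($A_1$) *Equilibrium measure.* There is a probability measure $\nu$ on $\mathcal D$ whose potential $G=K_0\nu$ satisfies $G\ge\mathcal E:=\int G\,d\nu$ on $\mathcal D$.

($A_2$) *No internal barrier.* There are $x^*\in\Omega$ and $N$ such that each $x\in\Omega$ can be joined to $x^*$ by $N$ steps in $\Omega$, of length at most $\rho/2$, along which $G\circ\xi$ does not increase.

($A_3$) *A high exit.* On $\Omega_0$ we have $G\circ\xi\ge\mathcal E+\Delta$, where $\alpha\Delta>\mathcal E$.

By ($A_1$), $G=\mathcal E$ on the support of $\nu$, and by ($A_2$), $G(\xi(x^*))=\mathcal E$. Thus ($A_3$) is a quantitative failure of the maximum principle of potential theory.

THEOREM A.4. *Assume* ($A_1$)–($A_3$). *There is $\delta_0>0$, depending only on $\alpha,\mathcal E,\Delta$ and $N$, with the following property. If $|K-K_0|\le\delta_0$ on $\mathcal D\times\mathcal D$ and $x_0\in\Omega$, then with positive probability the chain never leaves $\Omega$ and*

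$$\sup_{\mathcal D}|V_s-\Gamma_sG|\le\Delta\Gamma_s/4\qquad\text{for all large }s.$$

*Here $\Gamma_s$, the total mass of the hills, tends to infinity.*

**A.5. Proof of Theorem A.4.** Each hill has mass at least $\gamma e^{-2\Gamma/\alpha}$, so $\Gamma_s\to\infty$. We first study the *confined* process, which also rejects proposals outside $\Omega$. It has the same transitions as the true process from points of $\Omega\setminus\Omega_0$.

Let $\mu$ be the weighted measure of the hill centers, so that $V=K\mu$ and $\mu$ has mass $\Gamma$. Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space of $K_0$, and put

$$W=K_0(\mu-\Gamma\nu),\qquad Q=\|W\|^2.$$

Then $|W|\le\sqrt Q$ pointwise. We control $Q$ as in the analysis of kernel herding [Chen, Welling and Smola (2010)]. Equilibrium measures also appear, as limits of the mean-field equation, in Badanin and Rogacheva (2026b).

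A hill of mass $g$ at $z\in\mathcal D$ changes $Q$ by $2g(W(z)-\int W\,d\nu)+g^2(1-2G(z)+\mathcal E)$. The absolute value of this change is at most $4g\Gamma+g^2$. By ($A_1$), the change is at most

$$2g\big(V(z)-\inf_{\mathcal D}V+2\delta_0\Gamma\big)+g^2. \tag{10}$$

Put $a=\mathcal E/(8\alpha)$. Let $\delta>0$ be sufficiently small in terms of $\alpha,\mathcal E,\Delta,N$, and set

$$\delta_0=\delta^2/60,\qquad Y=Q-\delta^2\Gamma^2/4.$$

Let $\Gamma_*$ be sufficiently large in terms of all the other parameters. Call a state *regular* if $\Gamma\ge\Gamma_*$ and $Q\le\delta^2\Gamma^2$. In a regular state,

$$|V-\Gamma G|\le2\delta\Gamma\quad\text{on }\mathcal D. \tag{11}$$

A *block* starts just after a hill and lasts $\ell=\kappa\lceil e^{a\Gamma}\rceil$ steps, where $\Gamma$ is the mass at its start. Choose $\eta\in(0,\rho/4]$ so that $G\circ\xi$ varies by at most $\delta$ over distance $\eta$ in $\Omega$. Constants $c,C$ below do not depend on $\Gamma$.

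LEMMA A.1. *Let a block of the confined process start from a regular state, and let $\Gamma',Y'$ be the values at its end. Then $\Gamma'-\Gamma\le1$, and conditionally on the past:*

(i) $E(Y'-Y)\le0$ *and* $E(Y'-Y)^2\le e^{-\delta\Gamma}E(\Gamma'-\Gamma)$.

(ii) *The following block meets $\Omega_0$ with probability at most $e^{-\delta\Gamma}E(\Gamma'-\Gamma)$.*

(iii) *If the block starts within $\eta$ of $x^*$, it meets $\Omega_0$ with probability at most $e^{-\delta\Gamma}$.*

PROOF. Let $x$ and $V$ be the position and the bias at the start of the block. Put

$$v=\inf_{\mathcal D}V,\qquad H=V\circ\xi-v,\qquad \bar g=\gamma e^{-v/\alpha}.$$

By (11), $|v-\mathcal E\Gamma|\le2\delta\Gamma$ and $|H-\Gamma(G\circ\xi-\mathcal E)|\le4\delta\Gamma$. Every later hill has mass at most $\bar g\le\gamma e^{-4a\Gamma}$. Hence $\Gamma'-\Gamma\le Ce^{-3a\Gamma}$, and the following block has length at most $2\ell$. Over $3\ell$ steps the bias increases by at most $\epsilon=6\ell\bar g$, and $\ell\epsilon\le Ce^{-2a\Gamma}$.

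*Equilibrium estimates.* Let $f$ be the probability density on $\Omega$ proportional to $\psi e^{-H}$, and write $f(\cdot)$ for expectation under it. The function $(K_0\mu)\circ\xi$ is $C\Gamma$-Lipschitz. Within $1/\Gamma$ of its minimizer we therefore have $H\le2\delta_0\Gamma+C$. By convexity, this neighborhood in $\Omega$ has volume at least $c\Gamma^{-n}$. Thus

$$\int_\Omega\psi e^{-pH}\ge e^{-3p\delta_0\Gamma},\qquad p\in\{1,\,1+1/\alpha\}.$$

With $\zeta=f(e^{-H/\alpha})$, it follows that

$$f(\Omega_0)\le e^{-(\Delta-5\delta)\Gamma},\qquad \zeta\ge e^{-\delta\Gamma},\qquad f(He^{-H/\alpha})\le5\delta_0\Gamma\zeta. \tag{12}$$

For the last bound, note that $H\le2\Gamma$, and that $\{H>4\delta_0\Gamma\}$ has probability at most $Ce^{-\delta_0\Gamma}$ under the density proportional to $\psi e^{-(1+1/\alpha)H}$.

*Comparison with a fixed kernel.* Let $P$ be the confined Metropolis kernel for $V$, and put $\tilde P=(P+\epsilon\,\mathrm{Id})/(1+\epsilon)$. Both kernels preserve $f$. During the next $3\ell$ steps, acceptance probabilities stay within a factor $e^\epsilon$ of those of $P$. Holding probabilities therefore exceed those of $P$ by at most $\epsilon$. So each transition is dominated by $e^{2\epsilon}\tilde P$. Counting time from the start of the block, we obtain

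$$\mathrm{Law}(x_s)\le(1+e^{-a\Gamma})\,\tilde P^s(x,\cdot),\qquad s\le3\ell. \tag{13}$$

Follow the path in ($A_2$) to within $\eta$. Each step has length at most $\rho$ and, by (11), raises $V\circ\xi$ by at most $6\delta\Gamma$. Hence from every starting point, $\tilde P^N$ dominates $ce^{-6N\delta\Gamma}$ times the uniform law on the $\eta$-neighborhood of $x^*$ in $\Omega$. Take $6N\delta\le a/4$. Doeblin's bound gives

$$\|\tilde P^s(x,\cdot)-f\|_{TV}\le(1-ce^{-a\Gamma/4})^{\lfloor s/N\rfloor}\le e^{-\Gamma^2},\qquad s\ge e^{a\Gamma/2}. \tag{14}$$

(i) A hill placed at $x_s$ has mass $\bar ge^{-H(x_s)/\alpha}$ times a factor in $[e^{-\epsilon/\alpha},1]$. The functions $e^{-H/\alpha}$ and $He^{-H/\alpha}$ are bounded by $1$ and $\alpha$. By (13) and (14), the law of $x_s$, averaged over the hill times of the block, is within $Ce^{-a\Gamma/2}$ of $f$ in total variation. This error is $o(\zeta)$ when $\delta<a/2$. So (12) gives

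$$E(\Gamma'-\Gamma)\ge\frac{\ell\bar g\zeta}{2\kappa},\qquad E\sum_{\text{hills}}g_sH(x_s)\le\frac{6\delta_0\Gamma\ell\bar g\zeta}{\kappa}. \tag{15}$$

Summing (10) over the block yields

$$E(Q'-Q)\le(28\delta_0\Gamma+C)\,E(\Gamma'-\Gamma)\le30\delta_0\Gamma\,E(\Gamma'-\Gamma).$$

Since $\Gamma'^2-\Gamma^2\ge2\Gamma(\Gamma'-\Gamma)$ and $30\delta_0=\delta^2/2$, we get $E(Y'-Y)\le0$. The second bound follows from $|Y'-Y|\le C\Gamma(\Gamma'-\Gamma)$ and $\Gamma'-\Gamma\le Ce^{-3a\Gamma}$.

(ii) By (12)–(14), the probability is at most $C\ell e^{-(\Delta-5\delta)\Gamma}$. By (12) and (15),

$$E(\Gamma'-\Gamma)\ge c\,\ell\,e^{-(\mathcal E+2\delta)\Gamma/\alpha-\delta\Gamma}.$$

As $\Delta>\mathcal E/\alpha$, the ratio of these two quantities is at most $e^{-\delta\Gamma}$ for small $\delta$.

(iii) Here $H(x)\le5\delta\Gamma$ and $x\notin\Omega_0$. The measure $\tilde P(x,\cdot)$ is at most the point mass at $x$ plus $Ce^{H(x)}$ times the invariant measure $\psi e^{-H}dy$. By induction,

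$$\tilde P^s(x,\Omega_0)\le Cs\,e^{H(x)}\int_{\Omega_0}\psi e^{-H}\le Cs\,e^{(9\delta-\Delta)\Gamma}.$$

Use (13), sum over $s\le\ell$, and note that $2a<\Delta/4$. □

PROOF OF THEOREM A.4. We first show that the true process can reach a suitable starting state. Note that $\|K_0(\cdot,z)-K_0(\cdot,z')\|\le|z-z'|$. Hence there is a probability measure $\nu'$, with weights $p_j$ at finitely many points $\xi(x^{(j)})$, $x^{(j)}\in\Omega$, such that $\|K_0(\nu'-\nu)\|\le\delta/8$. Choose neighborhoods of the $x^{(j)}$ in $\Omega$ on which $\xi$ varies by at most $\delta/8$.

Let the chain visit these neighborhoods in turn, staying in the $j$th until it has placed mass $p_j\Gamma_*$ there. Let it then move to within $\eta$ of $x^*$ and stay until the next hill. All this can be done inside $\Omega$, with a number of transit steps independent of $\Gamma_*$. The total number of steps is bounded, and each has conditional probability bounded below, so the event has positive probability. At its end, $\Gamma\ge\Gamma_*$ and $\sqrt Q\le\delta\Gamma/4+C\le\delta\Gamma/2$. The state is regular, and $Y\le0$.

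Run the confined process from this state in successive blocks, and stop at the first block that starts irregularly. Let $\Gamma^{(k)}$ be the mass at the start of block $k$. Along every path, up to this stopping time,

$$\sum_ke^{-\delta\Gamma^{(k)}}\big(\Gamma^{(k+1)}-\Gamma^{(k)}\big)\le2\int_{\Gamma_*}^\infty e^{-\delta u}du=:\epsilon_*.$$

By Lemma A.1(i), the stopped sequence of values of $Y$ is a supermartingale whose martingale part has variance at most $\epsilon_*$. By Doob's inequality it stays below 1 with probability at least $1-\epsilon_*$. Since $Y\le1$ implies regularity, the process is then never stopped.

By (ii) and (iii), the probability that it is never stopped and yet meets $\Omega_0$ is at most $\epsilon_*+e^{-\delta\Gamma_*}$. For large $\Gamma_*$, with probability at least $1/2$, all blocks therefore start regularly and $\Omega_0$ is never met. On this event the confined and true processes agree. The bound on $V_s$ follows from (11), because the bias changes by $o(1)$ within a block. □

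**A.6. Proof of Theorem A.3.** In both systems $\mathcal D=B_R$. Let $\nu$ be uniform on the sphere of radius $R$. Then $G(z)=e^{-(|z|^2+R^2)/2}A(R|z|)$, where

$$A(u)=\sum_{k\ge0}\frac{u^{2k}}{2^kk!\,d(d+2)\cdots(d+2k-2)}$$

is the moment generating function of one coordinate on the unit sphere. Comparing coefficients gives $A'(u)\le uA(u)/d$. Since $R^2=d/2$, the radial derivative of $\log G$ is at most $-|z|+R^2|z|/d=-|z|/2$.

($A_1$) The function $G$ decreases radially and equals $\mathcal E$ on the sphere. Hence $G\ge\mathcal E$ on $\mathcal D$.

($A_2$) In (E1), move outward to $|z|=R$, and then within $\{|z|=R\}\times[0,1]$ to a fixed point. In (E2), move radially to $|x|=1/2$, and then along that sphere. Both sets are connected because $d\ge2$. The number of steps is bounded in terms of $d$ and $\rho$, and repeating points makes it constant.

($A_3$) Integrating the radial bound gives $G(0)\ge\mathcal Ee^{R^2/4}=\mathcal Ee^{d/8}$. Condition (6) says that $\alpha(e^{d/8}-1)>1$, so we may choose $\Delta$ with $\mathcal E/\alpha<\Delta<G(0)-\mathcal E$. On the exit zone, $|\xi|\le b+\rho$ in (E1) and $|\xi|\le\pi R\rho$ in (E2). Thus ($A_3$) holds when $\rho_0$ is small.

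For large $\Lambda$, the periodized Gaussian is at most 2 and is within $\delta_0$ of $K_0$ on $\mathcal D\times\mathcal D$. Theorem A.4 now applies. On its trapping event, for $|z|=R$ and large $s$,

$$V_s(0)-V_s(z)\ge\big(G(0)-\mathcal E-\Delta/2\big)\Gamma_s\ge\Delta\Gamma_s/2\longrightarrow\infty.\qquad\square$$
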